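# Sharp Lorenz comparisons of parallel systems with heterogeneous components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bashkar, Torabi and Asadi compared two parallel systems of independent exponentiated Nadarajah–Haghighi (ENH) components in the convex transform and Lorenz orders. They assumed that each system has a single shape and a single scale, and that the two sums of power parameters agree. We determine how far the Lorenz comparison extends. For independent ENH components with shapes $\alpha_i,\alpha_j^*$ and powers $\beta_i,\beta_j^*$, the lifetime $X_{n:n}$ exceeds $X^*_{m:m}$ in the Lorenz order for every choice of scales if and only if $\max_i\alpha_i\le\min_j\alpha_j^*$ and $\sum_i\beta_i\le\min_j\beta_j^*$. The corresponding statement for the star order is false. With a common shape $\alpha$ and fixed powers, scale heterogeneity always increases the system lifetime in the star order if and only if $\alpha\ge\alpha_\star$, where $1/6<\alpha_\star\le1/4$. The Lorenz result rests on a criterion for any baseline with finite mean and a positive continuous density on $(0,\infty)$. Scale heterogeneity increases the lifetime of a parallel system of independent components in the expected proportional shortfall order, for all scales and all powers, if and only if $x^2r(x)/\int_x^\infty t\,r(t)\,dt$ is increasing, where $r$ is the baseline reversed hazard rate.

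**Keywords:** Exponentiated Nadarajah–Haghighi distribution; Exponentiated scale model; Lorenz order; Star order; Expected proportional shortfall; Parallel system.

## 1. Introduction

A parallel system with component lifetimes $X_1,\dots,X_n$ fails at time $X_{n:n}=\max_iX_i$. A recurring question is whether unequal components make this time more variable relative to its mean.

For independent exponential components the answer is yes. Kochar and Xu [8] showed that a heterogeneous parallel system exceeds a homogeneous one in the convex transform order. Da et al. [4] obtained the Lorenz order for all order statistics, and Yu [14] strengthened it to the star order. Wu et al. [13] studied Weibull maxima in the convex transform order, and Zhang [15] studied transform orders for largest claim amounts. Arab et al. [1] showed that two heterogeneous exponential systems are often not comparable in the convex transform order. For general scale and exponentiated scale models, comparisons of magnitude are given in [7] and [10].

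Nadarajah and Haghighi [11] introduced the distribution function

$$F_\alpha(x)=1-\exp\{1-(1+x)^\alpha\},\qquad x>0,$$

and Lemonte [9] studied its powers. We write $X\sim\mathrm{ENH}(\alpha,\lambda,\beta)$ if $X$ has distribution function $F_\alpha(\lambda x)^\beta$. We call the positive parameters $\alpha,\lambda,\beta$ the shape, the scale and the power.

Bashkar et al. [2, Theorem 3.8 and Corollary 3.9] considered independent samples $X_i\sim\mathrm{ENH}(\alpha,\lambda,\beta_i)$ and $X_i^*\sim\mathrm{ENH}(\alpha^*,\lambda^*,\beta_i^*)$. They proved that $X_{n:n}$ exceeds $X^*_{n:n}$ in the convex transform order, and hence in the Lorenz order, if $\alpha\le\alpha^*$ and $\sum\beta_i=\sum\beta_i^*$. In that setting both maxima are again ENH variables.

We allow all three parameters to vary within each system, and find the exact condition for the Lorenz comparison to hold at all scales (Theorem 3.7). A special case is a complete description of the Lorenz order in the ENH family.

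The usual way to prove such a comparison is to establish the star order. Here that is impossible: below a critical shape, the star order fails for scales that are unequal but arbitrarily close (Theorem 3.11). We work instead with the expected proportional shortfall order of Belzunce et al. [3], which lies between the star and Lorenz orders. For this order we characterize the smooth baselines under which scale heterogeneity increases variability for all powers (Theorem 3.3). To our knowledge, neither this criterion nor the two ENH characterizations have appeared before.

Section 2 fixes the notation. Section 3 treats general baselines, then ENH components, and then the limits of the star and convex transform orders.

## 2. Basic definitions and preliminary facts

"Increasing" and "decreasing" are meant in the weak sense. Let $\mathcal D$ be the class of continuous distribution functions on $[0,\infty)$ with $F(0)=0$, a finite mean, and a positive continuous density on $(0,\infty)$. This class contains every $F_\alpha$ and is closed under changes of scale, positive powers and finite products. We apply the order symbols to random variables and to their distribution functions alike.

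For $F\in\mathcal D$ and $0<p<1$, put

$$\mathcal L_F(p)=\frac{\int_0^pF^{-1}(v)\,dv}{\int_0^1F^{-1}(v)\,dv},\qquad W_F(p)=\int_{F^{-1}(p)}^\infty(1-F(x))\,dx.$$

**Definition 2.1.** For $F,G\in\mathcal D$ we write

1. $F\le_{\rm c}G$ (convex transform order) if $G^{-1}\circ F$ is convex;
2. $F\le_*G$ (star order) if $G^{-1}(p)/F^{-1}(p)$ is increasing in $p$;
3. $F\le_{\rm ps}G$ (expected proportional shortfall order) if $W_F(p)/F^{-1}(p)\le W_G(p)/G^{-1}(p)$ for all $p$;
4. $F\le_{\rm Lorenz}G$ if $\mathcal L_F\ge\mathcal L_G$;
5. $F\le_{\rm RS}G$ (right-spread order) if $W_F\le W_G$.

The first four orders are unaffected by rescaling either distribution, and each of the first three implies the next [3, 12]. The Lorenz order compares Gini indices and coefficients of variation, and the right-spread order compares variances [12].

We shall index quantiles by $z=-\log p$. For $F\in\mathcal D$ with density $f$, let

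$$\ell=-\log F,\qquad r=f/F=-\ell',\qquad q(z)=\ell^{-1}(z)=F^{-1}(e^{-z}).$$

Both $\ell$ and $q$ are decreasing bijections of $(0,\infty)$. Since the mean is finite, $\int_x^\infty\ell(t)\,dt<\infty$ for every $x>0$. Subscripts indicate the distribution when needed. Put

$$T(z)=\int_0^zq(u)e^{-u}\,du .$$

Then $T(\infty)$ is the mean, and

$$W(e^{-z})=T(z)-(1-e^{-z})q(z),\qquad 1-\mathcal L(e^{-z})=T(z)/T(\infty).\tag{1}$$

Hence $F\le_{\rm ps}G$ if and only if $T_F/q_F\le T_G/q_G$.

The next lemma collects two basic properties of this order (compare [3]). We include the short proof.

**Lemma 2.2.** *Let $F,G\in\mathcal D$ and $F\le_{\rm ps}G$. Then $F\le_{\rm Lorenz}G$. Moreover, $F\le_{\rm RS}G$ if and only if the mean of $F$ is at most that of $G$.*

*Proof.* Integrating $T'/T$ gives

$$\frac{T(z)}{T(\infty)}=\exp\Big\{-\int_z^\infty e^{-u}\frac{q(u)}{T(u)}\,du\Big\}.$$

This is larger for $G$, which proves the Lorenz order. By (1),

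$$\frac{W(e^{-z})}{T(\infty)}=\frac{T(z)}{T(\infty)}\Big(1-(1-e^{-z})\frac{q(z)}{T(z)}\Big),$$

and both positive factors are larger for $G$. So ordered means give $W_F\le W_G$. The converse follows because $W(p)$ tends to the mean as $p\to0$. ∎

## 3. Main results

For $F\in\mathcal D$, define $\Phi_F$ on $(0,\infty)$ by

$$\Phi_F(\ell(x))=\frac1x\int_x^\infty\ell(t)\,dt,$$

and extend it continuously by $\Phi_F(0)=0$. Define also

$$\rho_F(x)=\frac{x^2r(x)}{\int_x^\infty t\,r(t)\,dt}.$$

The following lemma shows that $\Phi$ is additive over the components of a parallel system and controls the order $\le_{\rm ps}$.

**Lemma 3.1.** *Let $F,G,G_1,\dots,G_n\in\mathcal D$, and let $\beta_i,\lambda_i>0$.*

*(i) If $G(x)=\prod_iG_i(\lambda_ix)^{\beta_i}$ and $z_i=\ell_{G_i}(\lambda_ix)$, then*

$$\ell_G(x)=\sum_i\beta_iz_i,\qquad \Phi_G(\ell_G(x))=\sum_i\beta_i\Phi_{G_i}(z_i).$$

*In particular, $\Phi_{F^\beta}(z)=\beta\,\Phi_F(z/\beta)$.*

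*(ii) $\Phi_F\le\Phi_G$ if and only if $F^\beta\le_{\rm ps}G^\beta$ for every $\beta>0$.*

*(iii) If $F\le_*G$, then $\Phi_F\le\Phi_G$.*

*(iv) $\Phi_F'(\ell(x))=1/\rho_F(x)$. Thus $\Phi_F$ is convex if and only if $\rho_F$ is increasing.*

*Proof.* Part (i) follows by substituting $t\mapsto\lambda_it$ in the defining integral.

Let $M(z)=\int_0^zq(u)\,du$. Computing the area under $q$ in two ways gives

$$M(z)=zq(z)+\int_{q(z)}^\infty\ell(t)\,dt=q(z)\,\{z+\Phi(z)\}.\tag{2}$$

(ii) By (2), $M'/M=1/(z+\Phi(z))$. Therefore, for $0<u\le z$,

$$\frac{M(u)}{q(z)}=\{z+\Phi(z)\}\exp\Big\{-\int_u^z\frac{dv}{v+\Phi(v)}\Big\}.$$

The right side increases when $\Phi$ is replaced by a larger function. Integration by parts gives

$$\frac{T(z)}{q(z)}=e^{-z}\frac{M(z)}{q(z)}+\int_0^ze^{-u}\frac{M(u)}{q(z)}\,du .$$

So $\Phi_F\le\Phi_G$ implies $F\le_{\rm ps}G$. By (i) it also implies $\Phi_{F^\beta}\le\Phi_{G^\beta}$, and hence $F^\beta\le_{\rm ps}G^\beta$.

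Conversely, the quantile of $F^\beta$ at $p=e^{-\beta z}$ is $q_F(z)$. By dominated convergence,

$$\frac{W_{F^\beta}(e^{-\beta z})}{\beta\,q_F(z)}=\frac1{q_F(z)}\int_{q_F(z)}^\infty\frac{1-e^{-\beta\ell_F(t)}}{\beta}\,dt\longrightarrow\Phi_F(z)\qquad(\beta\to0).$$

The same holds for $G$, which proves the converse.

(iii) The star order gives $q_F(u)/q_F(z)\le q_G(u)/q_G(z)$ for $u\le z$. Integrate over $u\in(0,z)$ and use (2).

(iv) By (2), $\Phi=M/q-z$, so $\Phi'=-Mq'/q^2$. At $z=\ell(x)$ we have $q=x$, $q'=-1/r(x)$ and $M=\int_x^\infty t\,r(t)\,dt$. This gives the formula. The last assertion holds because $\ell$ is decreasing. ∎

### 3.1. Samples with a general baseline

Our first theorem bounds a parallel system from both sides, with no restriction on the scales.

**Theorem 3.2.** *Let $F\in\mathcal D$ have increasing $\rho_F$. Let $X_1,\dots,X_n$ be independent, with distribution functions $G_i(\lambda_ix)^{\beta_i}$, where $G_i\in\mathcal D$.*

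*(i) If $G_i\ge_*F$ for all $i$ and $B\ge\sum_i\beta_i$, then $X_{n:n}\ge_{\rm ps}F^B$.*

*(ii) If $G_i\le_*F$ for all $i$ and $0<b\le\min_i\beta_i$, then $X_{n:n}\le_{\rm ps}F^b$.*

*Proof.* Let $G$ be the distribution function of $X_{n:n}$. Fix $x>0$, and put $z_i=\ell_{G_i}(\lambda_ix)$ and $z=\sum_i\beta_iz_i$. As $x$ varies, $z$ takes every positive value. The function $\Phi_F$ is convex and vanishes at $0$.

(i) Use Lemma 3.1(i) and (iii), and then Jensen's inequality with the extra weight $1-\sum_i\beta_i/B$ placed at $0$:

$$\Phi_G(z)\ge\sum_i\beta_i\Phi_F(z_i)\ge B\,\Phi_F(z/B)=\Phi_{F^B}(z).$$

(ii) A convex function vanishing at $0$ is superadditive and satisfies $c\,\Phi_F(v)\le\Phi_F(cv)$ for $c\ge1$. Hence

$$\Phi_G(z)\le\sum_i\beta_i\Phi_F(z_i)\le b\sum_i\Phi_F(\beta_iz_i/b)\le b\,\Phi_F(z/b)=\Phi_{F^b}(z).$$

In both cases Lemma 3.1(ii) completes the proof. ∎

The hypothesis on $\rho_F$ cannot be weakened in part (i).

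**Theorem 3.3.** *Let $F\in\mathcal D$. Consider independent samples in which $X_i$ has distribution function $F(\lambda_ix)^{\beta_i}$ and $X_i^*$ has distribution function $F(x)^{\beta_i}$. The following are equivalent.*

*(i) $\rho_F$ is increasing.*

*(ii) $X_{n:n}\ge_{\rm ps}X^*_{n:n}$ for all $n$ and all $\lambda_i,\beta_i>0$.*

*(iii) $X_{2:2}\ge_{\rm ps}X^*_{2:2}$ for all $\lambda_1,\lambda_2>0$ and all $\beta_1=\beta_2>0$.*

*Proof.* Theorem 3.2(i) shows that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii), and let $G(x)=\{F(\lambda_1x)F(\lambda_2x)\}^{1/2}$. Then $F^\beta\le_{\rm ps}G^\beta$ for every $\beta>0$, so $\Phi_F\le\Phi_G$. Lemma 3.1(i) at $x=1$ gives

$$\Phi_F\Big(\frac{z_1+z_2}2\Big)\le\frac{\Phi_F(z_1)+\Phi_F(z_2)}2,\qquad z_i=\ell_F(\lambda_i).$$

Here $z_1,z_2>0$ are arbitrary, so the continuous function $\Phi_F$ is convex. Lemma 3.1(iv) yields (i). ∎

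To check the criterion we use

$$\eta(x)=-x\,r'(x)/r(x).$$

Kochar and Torrado [7] assume that $\eta$ is increasing in their likelihood ratio comparisons. We need monotonicity only after $\eta$ has reached $2$.

**Lemma 3.4.** *Let $F\in\mathcal D$ have a continuously differentiable density. Suppose that, for some $x_0>0$, we have $\eta\le2$ on $(0,x_0]$ and $\eta$ is increasing on $[x_0,\infty)$. Then $\rho_F$ is increasing.*

*Proof.* Put $k(x)=x^2r(x)$, so that $xk'(x)/k(x)=2-\eta(x)$. On $(0,x_0]$ the numerator of $\rho_F$ increases and its denominator decreases.

For $x\ge x_0$ we use the standard argument that derives an increasing failure rate from a log-concave density. We have

$$\frac1{\rho_F(x)}=\int_1^\infty\frac{k(ux)}{k(x)}\,\frac{du}u,\qquad x\frac{d}{dx}\log\frac{k(ux)}{k(x)}=\eta(x)-\eta(ux)\le0 .$$

So $\rho_F$ is increasing there as well. ∎

Some condition on the baseline is needed even for the Lorenz order.

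**Example 3.5.** For $F(x)=\exp(-x^{-2}-x^{-3})$ we have $\rho_F(x)=(4x+6)/(4x+3)$, which is decreasing. Thus $\Phi_F$ is concave, and Jensen's inequality gives the reverse comparison $X_{n:n}\le_{\rm ps}X^*_{n:n}$ for the samples of Theorem 3.3.

If the scales are not all equal, the $\beta$-weighted quadratic and cubic means of the $1/\lambda_i$ differ. The two laws are then not rescalings of each other, so their Lorenz curves differ. Hence $X_{n:n}\ge_{\rm Lorenz}X^*_{n:n}$ fails.

### 3.2. ENH samples

Write $\eta_\alpha$ for the function $\eta$ of $F_\alpha$. The next lemma shows that $\eta_\alpha$ can decrease, but only at levels below $2$.

**Lemma 3.6.**

*(i) There is a constant $\alpha_\star\in(1/6,1/4]$ such that $\eta_\alpha$ is increasing if and only if $\alpha\ge\alpha_\star$.*

*(ii) For all $\alpha,x>0$, if $\eta_\alpha'(x)\le0$ then $\eta_\alpha(x)<2$.*

*(iii) For every $\alpha>0$, the function $\rho_{F_\alpha}$ is increasing.*

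*Proof.* Direct differentiation gives

$$\eta_\alpha(x)=\frac{x}{1+x}\Big(1-\alpha+\frac{\alpha(1+x)^\alpha}{F_\alpha(x)}\Big).$$

Put $s=\log(1+x)$, $t=\alpha s$ and $H=e^t-1$. Let

$$\Lambda(u)=\frac1{e^u-1}-\frac1u+\frac12=\sum_{j\ge1}\frac{2u}{u^2+4\pi^2j^2}.$$

The series gives $0<\Lambda(u)\le u/12$ and $\Lambda'(u)\le1/12$. Also,

$$u^2\Lambda'(u)=1-\Big(\frac{u/2}{\sinh(u/2)}\Big)^2$$

is positive and increasing.

Substituting

$$\frac1{1-e^{-H}}=\frac12+\frac1H+\Lambda(H),\qquad \frac{e^t}H=\frac12+\frac1t+\Lambda(t)$$

into the formula for $\eta_\alpha$, we obtain

$$\eta_\alpha=(1-e^{-s})\Big(1+\frac1s+\alpha\,w(t)\Big),\qquad w(t)=\frac H2+\Lambda(t)+e^t\Lambda(H).\tag{3}$$

The function $w$ is positive and increasing, with

$$w'(t)=\frac{e^t}2+\Lambda'(t)+e^t\Lambda(H)+e^{2t}\Lambda'(H)\ge\frac{e^t}2.\tag{4}$$

Each of the four terms of $t^2w'(t)$ is increasing in $t$. For the last one, write it as $\{t/(1-e^{-t})\}^2H^2\Lambda'(H)$.

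Differentiating (3) in $s$ shows that $\eta_\alpha'(x)$ has the sign of

$$\Delta(\alpha,s)=U(s)-1+\frac{s\,t\,w(t)}{e^s-1}+t^2w'(t),\qquad U(s)=\frac{s(s+1)}{e^s-1}.\tag{5}$$

For fixed $s$, this expression is continuous and increasing in $\alpha$.

(i) The set of $\alpha$ for which $\Delta(\alpha,s)\ge0$ for all $s$ is closed in $(0,\infty)$. It also contains every number larger than one of its elements. It therefore suffices to show that it contains $1/4$ but not $1/6$.

For $\alpha=1/6$ and $s=3$ we have $t=1/2$. The bounds on $\Lambda$ and $\Lambda'$ give $w(1/2)<0.46$ and $w'(1/2)<1.23$. Since $e^3-1>19$,

$$\Delta(1/6,3)<\frac{12+0.69}{19}+\frac{1.23}4-1<0 .$$

For $\alpha=1/4$, (4) and (5) give

$$\Delta(1/4,s)>U(s)+V(s)-1,\qquad V(s)=s^2e^{s/4}/32 .$$

On $(0,7/4]$ we have $U>1$, because $(e^s-1-s)/s^2$ is increasing and is less than $1$ at $s=7/4$. On $[7/4,\infty)$ the function $U$ decreases, since $U'/U<1/s+1/(s+1)-1<0$. The function $V$ increases. The following entries are lower bounds.

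| $s$ | 1.75 | 2.2 | 2.6 | 3 | 3.7 |
|---|---|---|---|---|---|
| $U(s)$ | 1 | 0.87 | 0.75 | 0.62 | 0.44 |
| $V(s)$ | 0.14 | 0.26 | 0.40 | 0.59 | 1 |

On each interval between consecutive columns, $U$ at the right end plus $V$ at the left end exceeds $1$. Beyond $3.7$ we have $V>1$. Thus $\Delta(1/4,s)>0$ for all $s$.

(ii) Suppose that $\Delta(\alpha,s)\le0$. By the strict inequality just proved, $\alpha<1/4$. By (4) and (5), $t^2e^t/2<1$, so $t<1$. Hence

$$w(t)<w(1)\le\frac{e-1}2+\frac1{12}+\frac{e(e-1)}{12}<2 .$$

Convexity of $e^{-s}$ gives $(1-e^{-s})/s\le(1+e^{-s})/2$, so $(1-e^{-s})(1+1/s)<3/2$. Now (3) yields $\eta_\alpha<3/2+2/4=2$.

(iii) By (3), $\eta_\alpha$ tends to $1$ at $0$ and to $\infty$ at $\infty$. Let $x_0$ be the first point at which it equals $2$. By (ii), its derivative is positive wherever its value is at least $2$, so it increases on $[x_0,\infty)$. Apply Lemma 3.4. ∎

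A rough numerical evaluation of (5) suggests $\alpha_\star\approx0.172$. This value is not used below.

We can now compare two systems in which all the parameters vary.

**Theorem 3.7.** *Let $X_i\sim\mathrm{ENH}(\alpha_i,\lambda_i,\beta_i)$, $1\le i\le n$, be independent. Let $X_j^*\sim\mathrm{ENH}(\alpha_j^*,\lambda_j^*,\beta_j^*)$, $1\le j\le m$, be independent. For fixed shapes and powers, the following are equivalent.*

*(i) $\max_i\alpha_i\le\min_j\alpha_j^*$ and $\sum_i\beta_i\le\min_j\beta_j^*$.*

*(ii) $X_{n:n}\ge_{\rm ps}X^*_{m:m}$ for all choices of the scales.*

*(iii) $X_{n:n}\ge_{\rm Lorenz}X^*_{m:m}$ for all choices of the scales.*

*Proof.* If $\alpha\le\alpha'$, then $F_\alpha^{-1}(F_{\alpha'}(x))=(1+x)^{\alpha'/\alpha}-1$ is convex, so $F_\alpha\ge_*F_{\alpha'}$. This is the observation behind [2, Theorem 3.8].

Assume (i), and put $a=\max_i\alpha_i$ and $B=\sum_i\beta_i$. By Lemma 3.6(iii), Theorem 3.2 applies with $F=F_a$. Its two parts give

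$$X_{n:n}\ge_{\rm ps}F_a^B\ge_{\rm ps}X^*_{m:m},$$

which is (ii). Lemma 2.2 shows that (ii) implies (iii).

Assume (iii). Fix $j$, take $\lambda_j^*=1$, and let the other starred scales tend to infinity. Realizing each component as a fixed variable divided by its scale, we have $X^*_{m:m}\to X_j^*$ in $L^1$. The Lorenz curves therefore converge, and $X_{n:n}\ge_{\rm Lorenz}X_j^*$ for all $\lambda_1,\dots,\lambda_n$. Repeating the argument in the first system gives $X_i\ge_{\rm Lorenz}X_j^*$ for every $i$.

As $x\to0$, the distribution function of $X_{n:n}$ is asymptotic to a positive multiple of $x^B$. As $p\to0$, its Lorenz curve is thus asymptotic to a positive multiple of $p^{1+1/B}$. The corresponding exponent for $X_j^*$ is $1+1/\beta_j^*$. Hence $X_{n:n}\ge_{\rm Lorenz}X_j^*$ forces $B\le\beta_j^*$.

The quantile function of $\mathrm{ENH}(\alpha,1,\beta)$ is $\{1-\log(1-p^{1/\beta})\}^{1/\alpha}-1$. So, for some $c>0$,

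$$1-\mathcal L(p)\sim c\,(1-p)\{-\log(1-p)\}^{1/\alpha}\qquad(p\to1).$$

Hence $X_i\ge_{\rm Lorenz}X_j^*$ forces $\alpha_i\le\alpha_j^*$. Since $i$ and $j$ are arbitrary, (i) follows. ∎

A parallel system with a common shape and a common scale is a single ENH variable whose power is the sum of the component powers. Theorem 3.7 with $m=1$ therefore gives the exact form of [2, Corollary 3.9].

**Corollary 3.8.** *Let $X_i\sim\mathrm{ENH}(\alpha_i,\lambda_i,\beta_i)$ and $X_j^*\sim\mathrm{ENH}(\alpha^*,\lambda^*,\beta_j^*)$ be independent samples. Then $X_{n:n}\ge_{\rm Lorenz}X^*_{m:m}$ for all $\lambda_1,\dots,\lambda_n$ if and only if*

$$\max_i\alpha_i\le\alpha^*\qquad\text{and}\qquad\sum_i\beta_i\le\sum_j\beta_j^*.$$

*In particular, $\mathrm{ENH}(\alpha,\lambda,\beta)\ge_{\rm Lorenz}\mathrm{ENH}(\alpha^*,\lambda^*,\beta^*)$ if and only if $\alpha\le\alpha^*$ and $\beta\le\beta^*$.*

The last statement is the ENH counterpart of the characterizations known for the Singh–Maddala and Dagum income distributions; see [5, 6].

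Taking a single variable on either side in Theorem 3.7 gives bounds that do not depend on the scales.

**Corollary 3.9.** *For independent $X_i\sim\mathrm{ENH}(\alpha_i,\lambda_i,\beta_i)$,*

$$\mathrm{ENH}\Big(\max_i\alpha_i,1,\sum_i\beta_i\Big)\le_{\rm ps}X_{n:n}\le_{\rm ps}\mathrm{ENH}\Big(\min_i\alpha_i,1,\min_i\beta_i\Big).$$

*In the Lorenz order, these are the best ENH bounds valid for all scales. If the shapes are equal, the resulting bounds on the Gini index and the coefficient of variation are the infimum and the supremum over the scales.*

*Proof.* The bounds and their optimality are the cases $m=1$ and $n=1$ of Theorem 3.7. With equal shapes, equal scales attain the lower bound. To approach the upper bound, keep one component of least power fixed and let the other scales tend to infinity. The maximum then converges to that component in $L^2$. ∎

Combining Theorem 3.7 with Lemma 2.2 gives a comparison of absolute dispersion.

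**Corollary 3.10.** *Under condition (i) of Theorem 3.7, and for any scales, $X_{n:n}\ge_{\rm RS}X^*_{m:m}$ if and only if $EX_{n:n}\ge EX^*_{m:m}$.*

### 3.3. Limits for the star and convex transform orders

We now show that the stronger orders do not extend in the same way. For $F\in\mathcal D$, put

$$A_F(z)=q(z)\,r(q(z))=-q(z)/q'(z).$$

Since $F\le_*G$ means that $q_G/q_F$ is decreasing,

$$F\le_*G\iff A_G\le A_F.\tag{6}$$

Reversed hazard rates add over a parallel system. Hence Lemma 3.1(i) also holds with $A$ in place of $\Phi$.

**Theorem 3.11.** *Fix $n\ge2$ and $\beta_1,\dots,\beta_n>0$. Let $X_i\sim\mathrm{ENH}(\alpha,\lambda_i,\beta_i)$ and $X_i^*\sim\mathrm{ENH}(\alpha,1,\beta_i)$ be independent samples.*

*(i) If $\alpha\ge\alpha_\star$, then $X_{n:n}\ge_*X^*_{n:n}$ for all scales.*

*(ii) If $\alpha<\alpha_\star$, there is $\delta>0$, depending only on $\alpha$, such that $X_{n:n}\ge_*X^*_{n:n}$ fails whenever $1<\max_i\lambda_i/\min_i\lambda_i<1+\delta$.*

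*(iii) If $\alpha>1$, then $X_{n:n}\ge_{\rm c}X^*_{n:n}$ fails whenever the scales are not all equal.*

*Proof.* Write $A$, $\ell$ and $r$ for the functions of $F_\alpha$, and put $B=\sum_i\beta_i$. By (6), $X_{n:n}\ge_*X^*_{n:n}$ holds exactly when

$$\sum_i\frac{\beta_i}B\,A(z_i)\le A\Big(\sum_i\frac{\beta_i}B\,z_i\Big),\qquad z_i=\ell(\lambda_ix),\tag{7}$$

for all $x>0$. Differentiating $A(\ell(x))=x\,r(x)$ gives $A'(\ell(x))=\eta_\alpha(x)-1$.

(i) Here $\eta_\alpha$ is increasing, so $A$ is concave and (7) holds.

(ii) Here $\eta_\alpha'<0$ on some interval $I=[c,(1+\delta)c]$, so $A$ is strictly convex on $\ell(I)$. Take $x=c/\min_i\lambda_i$. The $z_i$ then lie in $\ell(I)$ and are not all equal, so (7) fails.

(iii) Rescale so that $\min_i\lambda_i=1$. Let $\theta\in(0,1)$ be the sum of $\beta_i/B$ over the indices with $\lambda_i=1$. Define $h$ by

$$\ell(h(x))=\sum_i\frac{\beta_i}B\,\ell(\lambda_ix).$$

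The relation $X_{n:n}\ge_{\rm c}X^*_{n:n}$ is equivalent to concavity of $h$.

Since $\ell$ is strictly decreasing, $h(x)>x$. As $x\to\infty$, we have $\ell(x)\sim\exp\{1-(1+x)^\alpha\}$, and $\ell(\lambda x)/\ell(x)\to0$ for $\lambda>1$. Thus $\ell(h(x))/\ell(x)\to\theta$, which gives

$$(1+h(x))^\alpha-(1+x)^\alpha\to\log(1/\theta).$$

Because $\alpha>1$, it follows that $h(x)-x\to0$. A positive concave function on $(0,\infty)$ is increasing and cannot tend to $0$. So $h$ is not concave. ∎

Even the comparison of two single ENH variables in Corollary 3.8 cannot be deduced from the star order.

**Theorem 3.12.** *Let $0<\beta<\beta^*$. For all sufficiently small $\alpha>0$, the relation $F_\alpha^\beta\ge_*F_\alpha^{\beta^*}$ fails, although $F_\alpha^\beta\ge_{\rm Lorenz}F_\alpha^{\beta^*}$.*

*Proof.* The Lorenz order is Corollary 3.8. Put $c=\beta^*/\beta>1$. By (6), the star order would require $A_{F_\alpha}(cz)\le c\,A_{F_\alpha}(z)$ for all $z>0$.

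With $y=1-\log(1-e^{-z})>1$, we have

$$\frac{A_{F_\alpha}(z)}{\alpha}=(1-y^{-1/\alpha})\,y\,(e^z-1)\longrightarrow A_0(z):=y\,(e^z-1)\qquad(\alpha\to0).$$

Since $A_0(z)\sim e^z$ as $z\to\infty$, there is a $z$ with $A_0(cz)>cA_0(z)$. At this $z$ the required inequality fails for all small $\alpha$. ∎

## 4. Conclusions

For independent ENH components, the Lorenz comparison of Bashkar et al. extends to systems whose shapes, scales and powers all vary. Theorem 3.7 gives the exact condition for it to hold at all scales. With a common shape, the comparison between heterogeneous and homogeneous scales holds in the Lorenz order for every $\alpha>0$, and in the star order exactly for $\alpha\ge\alpha_\star$. In the convex transform order it can hold at all scales only for $\alpha\in[\alpha_\star,1]$.

We have not determined the exact range for the convex transform order inside this interval. For general baselines, we have proved that monotonicity of $\rho_F$ is necessary and sufficient for the expected proportional shortfall comparison at all scales and powers. For the Lorenz order alone we have proved only that it is sufficient.
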